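\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\hx}{\widehat x}
\newcommand{\hy}{\widehat y}
\newcommand{\hz}{\widehat z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\kk}{\kappa_\X\kappa_\Y}
\newcommand{\de}{d_{\rm eff}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
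\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}

\title{\Large\bf Accelerated Bregman Primal-Dual Methods beyond the Operator Norm for Convex and Strongly Convex Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo's accelerated Bregman primal-dual method solves composite bilinear saddle-point problems with a complexity whose coupling term is proportional to the norm of the coupling operator. We improve this term in the convex, partially strongly convex and strongly convex cases. For arbitrary prox-functions, the norm can be replaced by the $r$-th Grothendieck number of the operator at the price of $\OO(r)$ extra operator products. With a Burkholder potential, it can be replaced by a smaller determinant number times the martingale constants of the two spaces. The gradient counts are independent of the operator. In the entropy geometry, the coupling term is raised to the power $2/3$ in all three cases, including the factor $|\ln\epsilon|$ of the linear rate. We also prove a deterministic lower bound for every pair of normed spaces, which matches up to the martingale constants and logarithms. The results concern oracle complexity, not running time.
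\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $\X$ and $\Y$ are real normed spaces of finite dimension and $A:\X\to\Y^*$ is linear. We study
\begin{equation}\label{eq:prob}
\min_{x\in\X}\max_{y\in\Y}\ \mathcal L(x,y)=f(x)+\dual{Ax,y}-g(y).
\end{equation}
The convex functions $f$ and $g$ have smooth parts with constants $L_f,L_g$, and convexity moduli $\mu_f,\mu_g\ge0$ relative to two prox-functions. Matrix games, regularized regression and linearly constrained programs are of this form.

The main theorem of Luo \cite[Theorem 6.2]{Luo} states that an accelerated Bregman splitting method reduces the Lagrangian gap to $\epsilon$ in
\begin{equation}\label{eq:luo}
\begin{aligned}
\OO\bigg(&\nm A\min\Big\{\frac1\epsilon,\frac1{\sqrt{\mu_f\epsilon}},\frac1{\sqrt{\mu_g\epsilon}},\frac{|\ln\epsilon|}{\sqrt{\mu_f\mu_g}}\Big\}\\
&+\min\Big\{\sqrt{\frac{L_f}\epsilon},\sqrt{\frac{L_f}{\mu_f}}|\ln\epsilon|\Big\}
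+\min\Big\{\sqrt{\frac{L_g}\epsilon},\sqrt{\frac{L_g}{\mu_g}}|\ln\epsilon|\Big\}\bigg)
\end{aligned}
\end{equation}
iterations. Each iteration applies $A$, $A^*$ and both gradients once. We call the first summand the \emph{coupling term}. The lower bounds that match it \cite{OX,ZHZ} use Euclidean norms and a worst-case operator. We ask how many products with $A$ and $A^*$ are needed in the general geometry for which \eqref{eq:luo} is stated.

\subsection{Literature review}
\subsubsection{Primal-dual splitting and sliding}
The bound \eqref{eq:luo} unifies a line of work that includes Chambolle and Pock \cite{CP} and Chen, Lan and Ouyang \cite{CLO}. Sliding methods charge each summand to its own oracle. Lan and Ouyang \cite{LO} did this for one smooth term. Kovalev and Borodich \cite{KB} obtained the optimal three-way separation for smooth Euclidean problems that admit linear convergence, and Nguyen and Gasnikov \cite{NG} treated H\"older smoothness. In these works the bound on the operator products grows linearly with $\nm A$.

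\subsubsection{Learning the operator}
Karmarkar, O'Carroll and Sidford \cite{KOS1} showed that matrix games can be solved with fewer products by maintaining a model of $A$: every step either makes progress or improves the model. They also gave Euclidean bounds in terms of Schatten norms. In \cite{KOS2} they reached $\widetilde\OO(\epsilon^{-2/3})$ products for games between a simplex and a simplex or Euclidean ball. Kornowski and Shamir \cite{KS} proved that this exponent is optimal for deterministic methods, and a preprint of Wu and Fang \cite{WF} treats randomized ones. Ouyang \cite{Ouy} used rank-one updates to minimize convex quadratics over the $\ell_1$ ball with $\OO(\epsilon^{-1/3})$ gradients when the Hessian has bounded spectral norm; see \cite{Log} for general smooth functions. These results concern particular domains or objectives. To our knowledge, none covers \eqref{eq:prob} with general composite terms and norms. Table \ref{tab} compares the bounds in the entropy geometry.

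\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.9}
\begin{tabular}{c|c|c|c}
\hline
&$\mu_f=\mu_g=0$&$\mu_f=0<\mu_g$&$\mu_f\mu_g>0$\\\hline
\cite{Luo}&$\nm A/\epsilon$&$\nm A/\sqrt{\mu_g\epsilon}$&$\nm A|\ln\epsilon|/\sqrt{\mu_f\mu_g}$\\
\cite{KOS2}, matrix games&$(\nm A/\epsilon)^{2/3}$&--&--\\
\textbf{This work}&$(\nm A/\epsilon)^{2/3}$&$(\nm A/\sqrt{\mu_g\epsilon})^{2/3}$&$(\nm A|\ln\epsilon|/\sqrt{\mu_f\mu_g})^{2/3}$\\\hline
\end{tabular}
\caption{Coupling terms when $\X$ carries the entropy and $\Y$ the entropy or a Euclidean distance. Logarithms of the dimension are suppressed, as are those of $1/\epsilon$ in \cite{KOS2}. Our bounds have an additive $|\ln\epsilon|$, and the last one has an additive term independent of $\epsilon$; see Corollary \ref{cor:ex}.}
\label{tab}
\end{table}

\subsection{Main contribution}
We combine the averaging structure of \cite{Luo} with a low-rank model of $A$. The resulting method is deterministic. Up to an additive $|\ln\epsilon|$, it evaluates each gradient only as often as the corresponding summand of \eqref{eq:luo} prescribes. For the operator products we prove the following.
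\begin{itemize}
\item[(i)] For arbitrary prox-functions and every $r\ge1$, the factor $\nm A=\Gamma_1(A)$ in \eqref{eq:luo} can be replaced by the Grothendieck number $\Gamma_r(A)$, at an additive cost $\OO(r)$ (Theorem \ref{thm:plain}).
\item[(ii)] The number $\Gamma_r(A)$ need not decay in $\ell_1$ geometry. A stabilized variant works with a smaller number $\sigma_r(A)$, multiplied by martingale constants $\kappa_\X,\kappa_\Y$ (Theorem \ref{thm:stab}). If one of the spaces is $\ell_1^d$, then $\sigma_r(A)=\OO(\nm A/\sqrt r)$ for \emph{every} $A$.
\item[(iii)] If $\mu_f\mu_g>0$ and the prox-functions are locally Euclidean, as the entropy is, the gain also applies to the factor $|\ln\epsilon|$. The martingale constants then enter only a term independent of $\epsilon$ (Theorem \ref{thm:local}). A restart scheme that pays a fixed price per halving of the error cannot give such a bound.
\item[(iv)] For every pair of normed spaces and all values of $\mu_f,\mu_g$, we prove a lower bound that matches up to martingale constants and logarithms (Theorem \ref{thm:lower}). For $\ell_p$ and Schatten norms with $1\le p\le2$, a coupling term $\mathcal N$ becomes $\min\{\mathcal N,(\de\mathcal N^2)^{1/3},\dim\}$ with an explicit effective dimension $\de$ (Corollary \ref{cor:ex}).
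\end{itemize}
As in \cite{KOS2,Ouy}, we count oracle calls and allow exact solution of convex subproblems built from known data. These are ordinary Bregman proximal steps when $r=1$ in (i). Otherwise they are more expensive, and we do not claim that the potential in (ii) is efficiently computable.

\subsection{Organization}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:cross} develops the tools for learning $A$, and Section \ref{sec:flow} handles the smooth terms. Section \ref{sec:algo} presents and analyzes the method, and Section \ref{sec:local} sharpens the linear rate. Sections \ref{sec:lower} and \ref{sec:ex} contain the lower bound and examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Euclidean norms are written $|\cdot|$, dual norms $\nm\cdot_*$, and the $n$-th largest singular value $s_n(\cdot)$. A contraction is a linear map of norm at most one. The constants $c,C>0$, and from now on those in $\OO(\cdot)$, are absolute. For $z=(x,y)$, $\hz=(\hx,\hy)$ and $B:\X\to\Y^*$, put
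\[
[z,\hz]_B=\dual{Bx,\hy}-\dual{B\hx,y},\qquad
\mathcal G(z,\hz)=\mathcal L(x,\hy)-\mathcal L(\hx,y).
\]
Thus $\mathcal G(z,\hz)=f(x)-f(\hx)+g(y)-g(\hy)+[z,\hz]_A$. A \emph{product} is one evaluation of $A$ or $A^*$.

\subsection{Bregman distance}
Let $D_\phi(x,v)=\phi(x)-\phi(v)-\dual{\nabla\phi(v),x-v}$.
\begin{assum}\label{as:1}
We have $f=f_1+f_2+\mu_f\phi$, where $f_2$ is proper, closed and convex. The functions $\phi$ and $f_1$ are $C^1$ near $X=\overline{\dom f_2}$, and
\[
D_\phi(x,v)\ge\tfrac12\nm{x-v}^2,\qquad 0\le D_{f_1}(x,v)\le\tfrac{L_f}2\nm{x-v}^2\qquad(x,v\in X).
\]
Likewise $g=g_1+g_2+\mu_g\psi$ on $Y=\overline{\dom g_2}$, with constant $L_g$. Problem \eqref{eq:prob} has a saddle point $z^*=(x^*,y^*)$.
\end{assum}
This assumption is in force throughout. Both settings of \cite[Assumptions 2 and 3]{Luo} take this form when $\mu_f\phi$ and $\mu_g\psi$ are split off from the relatively convex parts. We ask for differentiability up to the boundary so that all subproblems are solvable. The operator and the gradients $\nabla f_1,\nabla g_1$ are available through oracles, and the other data are known. Set $\Z=\dom f_2\times\dom g_2$.

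An \emph{averaged distance} with center $v$ is a finite convex combination $\mathcal P=\sum_i c_iD_\phi(\cdot,v_i)$, where $v_i\in\dom f_2$ and $v=\sum_ic_iv_i$. Then $\mathcal P-\phi$ is affine and $\mathcal P\ge\frac12\nm{\cdot-v}^2$ on $X$. Whenever $h-\phi$ is affine,
\begin{equation}\label{eq:three}
\dual{\nabla h(v),v-\hx}=h(v)-h(\hx)+D_\phi(\hx,v).
\end{equation}

\subsection{Determinant numbers and martingale constants}
\begin{Def}
For $r\ge1$, let
\begin{align*}
\Gamma_r(A)&=\max\big\{|\det(\dual{Ax_k,y_i})_{i,k\le r}|^{1/r}:\ \nm{x_k}\le1,\ \nm{y_i}\le1\big\},\\
\sigma_r(A)&=\max\big\{|\det(U^*AV)|^{1/r}:\ V:\ell_2^r\to\X,\ U:\ell_2^r\to\Y\text{ contractions}\big\}.
\end{align*}
\end{Def}
The $\Gamma_r$ are the Grothendieck numbers \cite{Gei}, and the $\sigma_r$ are a determinant version of the Hilbert numbers \cite{Pie}. Clearly $\Gamma_1=\sigma_1=\nm A$ and $\sigma_r\le\Gamma_r\le r\sigma_r$. Dropping the last singular direction of $U^*AV$ shows that $\sigma_r$ is nonincreasing. In Euclidean spaces both numbers are the geometric mean of the $r$ largest singular values.

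For a list $\ba=(a_1,\dots,a_r)$ in $\X$, define
\[
\pi(\ba)^2=\inf\Big\{\sum_i|h_i|^2:\ a_i=Wh_i,\ W\text{ a contraction from a Euclidean space to }\X\Big\}.
\]
Then $\pi(\ba)^2\ge\sum_i\nm{a_i}^2$. Appending a vector does not decrease $\pi$, and appending $0$ does not change it. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. A finite list $\mathbf c$ of random vectors is \emph{predictable} if $c_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$.
\begin{Def}
The martingale constant $\kappa_\X$ is the least $\kappa$ such that $\E\,\pi(\mathbf c)^2\le\kappa^2\,\E\nm{x+\sum_i\varepsilon_ic_i}^2$ for all $x\in\X$ and all predictable $\mathbf c$.
\end{Def}
Euclidean spaces have $\kappa_\X=1$. A change of norm changes $\kappa_\X$ by at most the distortion, so John's theorem gives $\kappa_\X\le\sqrt{\dim\X}$. Much better bounds for the usual geometries are given in Lemma \ref{lem:ex}.

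\subsection{Lyapunov function}
Fix $z_0\in\Z$, positive numbers $\gamma_0\ge\mu_f$ and $\beta_0\ge\mu_g$, and a scale $\Delta>0$. Put
\begin{gather*}
\gamma_j=\max\{\mu_f,2^{-j}\gamma_0\},\qquad\beta_j=\max\{\mu_g,2^{-j}\beta_0\},\\
\mathcal D(\hz)=\gamma_0D_\phi(\hx,x_0)+\beta_0D_\psi(\hy,y_0),\qquad
\mathcal H_0=\mathcal G(z_0,z^*)+\mathcal D(z^*).
\end{gather*}
The method runs in stages. Stage $j$ starts from a point $z_j\in\Z$ and averaged distances $\mathcal P_j,\mathcal Q_j$ for $\phi,\psi$, with centers $v_j,w_j$. Initially $\mathcal P_0=D_\phi(\cdot,x_0)$ and $\mathcal Q_0=D_\psi(\cdot,y_0)$. Following \cite{Luo}, we use the Lyapunov function
\[
\mathcal E_j(\hz)=\mathcal G(z_j,\hz)+\tfrac12\mathcal B_j(\hz),\qquad
\mathcal B_j(\hz)=\gamma_j\mathcal P_j(\hx)+\beta_j\mathcal Q_j(\hy).
\]
For $0<\epsilon\le\Delta$, let $\theta=\epsilon/\Delta$, $\theta_*=\min\{\mu_f/\gamma_0,\mu_g/\beta_0\}$, $J=\lceil\log_2(8/\theta)\rceil$ and
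\begin{gather*}
\mathcal K_\epsilon=\big(\max\{\mu_f,\theta\gamma_0\}\max\{\mu_g,\theta\beta_0\}\big)^{-1/2},\qquad
S_\epsilon=\mathcal K_\epsilon\ln(e+\theta_*/\theta),\\
N_f=J+\min\Big\{\sqrt{L_f/(\theta\gamma_0)},\ J\sqrt{L_f/\mu_f}\Big\}.
\end{gather*}
Define $N_g$ in the same way. Fractions with denominator zero are $+\infty$.
\begin{lem}\label{lem:sum}
We have $\sum_{j<J}(1+\sqrt{L_f/\gamma_j})\le CN_f$ and, for $0<\vartheta\le1$,
\begin{gather*}
\sum_{j<J}(\gamma_j\beta_j)^{-\vartheta/2}\le\frac C\vartheta\,\mathcal K_\epsilon^\vartheta\ln(e+\theta_*/\theta),\\
S_\epsilon\le C\min\Big\{\frac1{\theta\sqrt{\gamma_0\beta_0}},\frac1{\sqrt{\mu_f\beta_0\theta}},\frac1{\sqrt{\mu_g\gamma_0\theta}},\frac J{\sqrt{\mu_f\mu_g}}\Big\}.
\end{gather*}
\end{lem}
\begin{proof}
The first claim follows from $\gamma_j\ge2^{-j}\gamma_0$ and $\gamma_j\ge\mu_f$. For $j<J$ we have $2^{-j}>\theta/8$, so $(\gamma_j\beta_j)^{-1/2}\le8\mathcal K_\epsilon$. The product $\gamma_j\beta_j$ is at least halved as long as $2^{-j-1}\ge\theta_*$, and only $\OO(\ln(e+\theta_*/\theta))$ further indices lie below $J$. This gives the second claim. For the third, note that the two maxima in $\mathcal K_\epsilon$ are at least $\gamma_0\max\{\theta,\theta_*\}$ and $\beta_0\max\{\theta,\theta_*\}$, and use $\ln(e+t)\le C\sqrt{\max\{1,t\}}$ and $\theta_*\le1$.
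\end{proof}
Hence $\nm AS_\epsilon$, $N_f$ and $N_g$ are bounded by the three summands of \eqref{eq:luo}, with the initial data made explicit and an additive $J$. That additive term is also implicit in \cite[Theorem 6.2]{Luo}, whose bound is at most halved per iteration.

\section{Cross Approximation and Burkholder Potentials}\label{sec:cross}
\subsection{Updating the model}
We keep a known operator $M$, initially zero, and write $R=A-M$. A pair $(a,b)\in\X\times\Y$ with $\dual{Ra,b}\ne0$ is a \emph{pivot}, and $\dual{Ra,b}$ is its value. Two products suffice for the update
\begin{equation}\label{eq:update}
M^+x=Mx+\frac{\dual{Rx,b}}{\dual{Ra,b}}\,Ra.
\end{equation}
This is Wedderburn's rank reduction \cite{CFG}, which also underlies cross approximation \cite{Beb}. It is invariant under rescaling of $a$ and $b$.
\begin{lem}\label{lem:det}
Let $(a_i,b_i)_{i\le r}$ be successive pivots starting from $M=0$, with values $\varpi_i$. Then $r\le\operatorname{rank}A$ and
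\[
\prod_{i\le r}|\varpi_i|^{1/r}\le\min\Big\{\Gamma_r(A)\prod_{i\le r}(\nm{a_i}\nm{b_i})^{1/r},\ \frac{\sigma_r(A)}r\,\pi(\ba)\pi(\bb)\Big\}.
\]
\end{lem}
\begin{proof}
On the matrix $(\dual{Ra_k,b_i})_{i,k}$, each update is one step of Gaussian elimination. Hence $\prod_i\varpi_i=\det(\dual{Aa_k,b_i})$, which proves the rank bound and the first estimate. Now let $a_k=Vh_k$ and $b_i=Uh_i'$ with contractions $V,U$. The $h_k$ are linearly independent, and so are the $h_i'$. Restricting to their spans, we may assume that they lie in $\ell_2^r$. The determinant is then $\det(U^*AV)\det(h_k)\det(h_i')$. Hadamard's inequality and the arithmetic-geometric mean inequality give $|\det(h_k)|^{2/r}\le\sum_k|h_k|^2/r$, and similarly for $h'$. Take the infimum over both factorizations.
\end{proof}

\subsection{A convex potential}
To use the second estimate, the method must keep $\pi(\ba)$ and $\pi(\bb)$ small. We turn the martingale inequality into a regularizer by Burkholder's construction \cite{Bur}, which Foster, Rakhlin and Sridharan \cite{FRS} introduced to online learning. Let
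\[
\Phi_\ba(x)=\inf_{\mathbf c\text{ predictable}}\E\Big[\kappa_\X^2\Big\lVert x+\sum_i\varepsilon_ic_i\Big\rVert^2-\pi(\ba,\mathbf c)^2\Big].
\]
The same notation is used in $\Y$.
\begin{lem}\label{lem:Phi}
The function $\Phi_\ba$ is finite and convex, $\Phi_\emptyset\ge0$, and $\Phi_\ba(x)\le\kappa_\X^2\nm x^2-\pi(\ba)^2$. Moreover, let $h$ be proper and convex, $\omega>0$ and $v\in\X$. Suppose that $F=h+\omega\Phi_\ba(\cdot-v)$ attains its minimum $m$ at $x^c$ and that $F(x^c+4a)\le m+\delta$. Then
\[
F^+:=h+\omega\Phi_{\ba,a}(\cdot-v)\ \ge\ m-\delta/2.
\]
\end{lem}
\begin{proof}
The definition of $\kappa_\X$ gives $\Phi_\emptyset\ge0$, and the empty list $\mathbf c$ gives the upper bound. Monotonicity of $\pi$ gives $\Phi_{\ba,a}\le\Phi_\ba$. Take $c_1=a$, and continue with an arbitrary predictable list for each value of $\varepsilon_1$, padding with zeros. This yields
\begin{equation}\label{eq:mid}
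\Phi_\ba(x)\le\tfrac12\Phi_{\ba,a}(x+a)+\tfrac12\Phi_{\ba,a}(x-a).
\end{equation}
By induction on the length of the list, no $\Phi_\ba$ takes the value $-\infty$. Each $\Phi_\ba$ is midpoint convex and locally bounded above, hence convex.

For any $x$, apply \eqref{eq:mid} at $\frac12(x+x^c)+a-v$. By convexity and $F^+\le F$,
\begin{align*}
m&\le\tfrac12F^+\big(\tfrac12(x+x^c)\big)+\tfrac12F^+\big(\tfrac12(x+x^c+4a)\big)\\
&\le\tfrac12F^+(x)+\tfrac14F(x^c)+\tfrac14F(x^c+4a)\le\tfrac12F^+(x)+\tfrac m2+\tfrac\delta4.\qedhere
\end{align*}
\end{proof}
Thus recording a difference of two near-minimizers lowers the minimum only slightly, while the upper bound on $\Phi_\ba$ falls with $\pi(\ba)^2$.

\section{An Averaging Flow}\label{sec:flow}
The flow in \cite{Luo} contains the equation $z'=u-z$ for an auxiliary variable $u=(v,w)$. In exponential time it reads $(tz)'=u$. One stage follows this equation on $[1,3]$, with a separate grid for each gradient. Averaging Bregman distances over inner steps is a device from gradient sliding \cite{LO}.

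Fix $j$ and write $\gamma=\gamma_j$, $\beta=\beta_j$. Let $K_{f,j}$ be the least number in $\{1,2,4,\dots\}$ that is at least $4\sqrt{L_f/\gamma}$. Put $\alpha=2/K_{f,j}$, $t_k=1+k\alpha$ and $\omega_k=\gamma(t_k-\frac34)$. Given a step function $u=(v,w):[1,3)\to\Z$, start from $(x^0,v^0,\mathcal P^0)=(x_j,v_j,\mathcal P_j)$ and set
\begin{equation}\label{eq:flow}
\begin{aligned}
\bar x^k&=\frac{t_kx^k+\alpha v^k}{t_{k+1}},&v^{k+1}&=\frac1\alpha\int_{t_k}^{t_{k+1}}v(s)\dd s,\\
x^{k+1}&=\frac{t_kx^k+\alpha v^{k+1}}{t_{k+1}},\qquad&\mathcal P^{k+1}&=\frac1\alpha\int_{t_k}^{t_{k+1}}D_\phi(\cdot,v(s))\dd s.
\end{aligned}
\end{equation}
The values at $k=K_{f,j}$ define $(x_{j+1},v_{j+1},\mathcal P_{j+1})$. For $s\in[t_k,t_{k+1})$, let
\[
H^f_s(v,\hx)=\Big\langle\nabla f_1(\bar x^k)+\gamma\nabla\phi(v)-(\gamma-\mu_f)\nabla\phi(x_0)+\frac{\omega_k}\alpha\nabla\mathcal P^k(v),\,v-\hx\Big\rangle+f_2(v)-f_2(\hx).
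\]
This function depends on the path only before time $t_k$. Define $K_{g,j}$, $(y_{j+1},w_{j+1},\mathcal Q_{j+1})$ and $H^g_s$ in the same way from $g,\psi,\beta$ and $w(\cdot)$. Finally, put $H_s(u,\hz)=H_s^f(v,\hx)+H_s^g(w,\hy)$ and
\[
\mathcal R_t(\hz)=\int_1^t\big(H_s(u(s),\hz)+[u(s),\hz]_A\big)\dd s.
\]
\begin{lem}\label{lem:flow}
For every such path and every $\hz\in\Z$,
\begin{equation}\label{eq:outer}
3\mathcal E_{j+1}(\hz)\le\mathcal G(z_j,\hz)+\tfrac14\mathcal B_j(\hz)+2^{1-j}\mathcal D(\hz)+\mathcal R_3(\hz).
\end{equation}
If the path is defined only on $[1,t)$, then
\begin{equation}\label{eq:partial}
-\mathcal R_t(z^*)\le\mathcal G(z_j,z^*)+\tfrac14\mathcal B_j(z^*)+2^{1-j}\mathcal D(z^*).
\end{equation}
\end{lem}
\begin{proof}
Let $\tilde f=f_2+\mu_f\phi$ and $I_k=\dual{\nabla f_1(\bar x^k),v^{k+1}-\hx}+\tilde f(v^{k+1})-\tilde f(\hx)$. Apply \eqref{eq:three} to $\phi$, $D_\phi(\cdot,x_0)$ and $\mathcal P^k$, with weights $\mu_f$, $\gamma-\mu_f$ and $\omega_k/\alpha$. Jensen's inequality and $\omega_{k+1}=\omega_k+\alpha\gamma$ give
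\begin{align*}
\int_{t_k}^{t_{k+1}}H_s^f(v(s),\hx)\dd s\ge{}&\alpha I_k+\omega_{k+1}\mathcal P^{k+1}(\hx)-\omega_k\mathcal P^k(\hx)\\
&+\frac{\omega_k}2\nm{v^{k+1}-v^k}^2-\alpha(\gamma-\mu_f)D_\phi(\hx,x_0).
\end{align*}
Since $x^{k+1}-\bar x^k=\alpha(v^{k+1}-v^k)/t_{k+1}$, the two bounds on $D_{f_1}(\cdot,\bar x^k)$ and the convexity of $\tilde f$ yield
\[
t_{k+1}\big(f(x^{k+1})-f(\hx)\big)\le t_k\big(f(x^k)-f(\hx)\big)+\alpha I_k+\frac{L_f\alpha^2}{2t_{k+1}}\nm{v^{k+1}-v^k}^2.
\]
We have $L_f\alpha^2\le\gamma/4\le\omega_k$ and $\gamma-\mu_f\le2^{-j}\gamma_0$. Summing over $k$, we obtain
\begin{align*}
3\big(f(x_{j+1})-f(\hx)\big)+\tfrac94\gamma\mathcal P_{j+1}(\hx)\le{}&f(x_j)-f(\hx)+\tfrac14\gamma\mathcal P_j(\hx)\\
&+2^{1-j}\gamma_0D_\phi(\hx,x_0)+\int_1^3H^f_s(v(s),\hx)\dd s.
\end{align*}
Add the dual inequality, and use $3z_{j+1}=z_j+\int_1^3u$ for the bilinear term. As $\gamma_{j+1}\le\gamma$ and $\beta_{j+1}\le\beta$, this proves \eqref{eq:outer}. For \eqref{eq:partial}, extend the path by $u(s)=z^*$. Then $\mathcal R_3(z^*)=\mathcal R_t(z^*)$, and the left side of \eqref{eq:outer} is nonnegative at $z^*$.
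\end{proof}

\section{Accelerated Bregman Primal-Dual Cross Approximation}\label{sec:algo}
\subsection{Algorithm presentation and Lyapunov analysis}
It remains to build a path with small $\mathcal R_3$ from few products. We build it in \emph{blocks}. As in \cite{KOS1}, a block is either accepted or used to improve the model.

Stage $j$ has a parameter $T=T_j\in\{1,2,4,\dots\}$, the tolerance $\delta=2^{-j-1}\Delta/T$, and a type: \emph{plain} ($\varsigma=0$) or \emph{stabilized} ($\varsigma=1$). In a stabilized stage we require
\begin{equation}\label{eq:Tstab}
T_j\sqrt{\gamma_j\beta_j}\ge2^{12}\kk\,\sigma_{T_j}(A).
\end{equation}
Suppose that the path has been accepted up to time $t$, and let $\ba,\bb$ list the pivots used since $M$ was last reset. On $X\times Y$ define
\begin{equation}\label{eq:F}
F(\hz)=\tfrac18\mathcal B_j(\hz)-\mathcal R_t(\hz)+\frac\varsigma{16}\Big(\frac\gamma{\kappa_\X^2}\Phi_\ba(\hx-v_j)+\frac\beta{\kappa_\Y^2}\Phi_\bb(\hy-w_j)\Big).
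\end{equation}
Here $-\mathcal R_t$ is $(t-1)(f_2+g_2)$ plus an affine function, and it is zero for $t=1$. So $F$ is the sum of a closed convex function of $\hx$ and one of $\hy$. It has a unique minimizer $z^c$, with value $m$, and
\begin{equation}\label{eq:growth}
F(\hz)\ge m+\tfrac18\big(\gamma D_\phi(\hx,x^c)+\beta D_\psi(\hy,y^c)\big).
\end{equation}
In particular, $\Omega=\{F\le m+\delta\}$ is compact and convex.

A block treats $M$ implicitly and $R$ explicitly. For $s\ge t$, the point $u=u(s)\in\Z$ solves
\begin{equation}\label{eq:step}
H_s(u,\hz)+[u,\hz]_M+[u-\hz,z^c]_R+\frac T4\big(F(u)-F(\hz)\big)\le0\qquad\forall\,\hz\in\Z.
\end{equation}
This is the optimality condition of a saddle-point problem with coupling $M$ and closed strongly convex terms, so it has a unique solution. It needs only the products $Ax^c$ and $A^*y^c$. Within a block, $u(s)$ changes only at points of the two gradient grids. If the block ends at time $\tau$, we put
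\begin{equation}\label{eq:block}
\begin{gathered}
\xi=\frac T2\int_t^\tau\big(F(u(s))-m\big)\dd s,\qquad z^\circ=z^c+\frac T2\int_t^\tau(u(s)-z^c)\dd s,\\
\err(\hz)=\frac2T[z^\circ-z^c,\hz-z^c]_R.
\end{gathered}
\end{equation}
The further products $Ax^\circ$ and $A^*y^\circ$ determine both $\err$ and $\mathcal R_\tau$.

\begin{algorithm}[H]
\caption{Accelerated Bregman primal-dual cross approximation}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $z_0,\gamma_0,\beta_0,\Delta,J$, and the type and parameter $T_j$ of each stage.
\FOR{$j=0,\dots,J-1$}
\STATE Set $t=1$. Unless this is a plain stage following a plain stage, reset $M=0$ and empty $\ba,\bb$.
\WHILE{$t<3$}
\STATE Form $F,z^c,m,\Omega$. Let $t'$ be the first point of $1+\frac2T\mathbb N$ larger than $t$.
\STATE Extend $u$ to $[t,\tau)$ by \eqref{eq:step}, where $\tau\in(t,t']$ is the largest time with $\xi\le\delta$.
\STATE Find a maximizer $z'$ of $\err$ over $\Omega$.
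\IF{$\err(z')\le\delta/4$}
\STATE Accept the block and set $t=\tau$.
\ELSE
\STATE Reject the block and discard the extension of $u$.
\STATE Among $\frac14(x^\circ-x^c,y'-y^c)$ and $\frac14(x'-x^c,y^\circ-y^c)$, let $(a,b)$ maximize $|\dual{Ra,b}|$.
\STATE Update $M$ by \eqref{eq:update}, and append $a$ to $\ba$ and $b$ to $\bb$.
\ENDIF
\ENDWHILE
\STATE Obtain $z_{j+1},\mathcal P_{j+1},\mathcal Q_{j+1}$ and the centers from \eqref{eq:flow} and its dual counterpart.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:block}
An accepted block changes $m$ by at least $\xi/2-\delta/4$. A rejected block changes $m$ by at least $-\varsigma\delta$, and its pivot satisfies
\begin{equation}\label{eq:pivot}
|\dual{Ra,b}|>\frac{T\delta}{256},\qquad\gamma D_\phi(x^c+4a,x^c)\le8\delta,\qquad\beta D_\psi(y^c+4b,y^c)\le8\delta.
\end{equation}
\end{lem}
\begin{proof}
We have $[u,\hz]_A=[u,\hz]_M+[u-\hz,z^c]_R+[u-z^c,\hz-z^c]_R$. Since $\tau-t\le2/T$, integrating \eqref{eq:step} gives
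\[
\mathcal R_\tau(\hz)-\mathcal R_t(\hz)\le\tfrac12\big(F(\hz)-m\big)-\tfrac12\xi+\err(\hz)\qquad(\hz\in\Z).
\]
Suppose that the block is accepted. If $\hz\notin\Omega$, then $z^c+\frac\delta{F(\hz)-m}(\hz-z^c)\in\Omega$. As $\err$ is affine and vanishes at $z^c$, in all cases $\err(\hz)\le\frac14\max\{\delta,F(\hz)-m\}$. The new potential $F-(\mathcal R_\tau-\mathcal R_t)$ is therefore at least $m+\xi/2-\delta/4$ on $\Z$, and it is infinite elsewhere.

Suppose that the block is rejected. Then $[z^\circ-z^c,z'-z^c]_R>T\delta/8$, which gives the first inequality in \eqref{eq:pivot}. By convexity $F(z^\circ)\le m+\xi$, so both $z^\circ$ and $z'$ lie in $\Omega$. The other two inequalities follow from \eqref{eq:growth}. In a plain stage $F$ does not change. In a stabilized stage, Lemma \ref{lem:Phi} applies to each of the two summands of $F$, and each minimum drops by at most $\delta/2$.
\end{proof}

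Call a block \emph{charged} if it is accepted or belongs to a stabilized stage.
\begin{lem}\label{lem:stage}
At any moment of stage $j$, the number $N$ of its charged blocks satisfies
\[
\mathcal R_t(\hz)+\frac\delta4N\le\tfrac14\mathcal B_j(\hz)+2^{1-j}\Delta\qquad\forall\,\hz\in\Z.
\]
\end{lem}
\begin{proof}
Let $n_0\le T$ count the accepted blocks with $\tau=t'$. Let $n_1$ count the other accepted blocks, which have $\xi=\delta$, and let $n_2$ count the rejected ones. Initially $m\ge0$, so Lemma \ref{lem:block} gives
\begin{equation}\label{eq:m}
F(\hz)\ge m\ge\delta\big(n_1/4-n_0/4-\varsigma n_2\big).
\end{equation}
In a plain stage this yields $\mathcal R_t+\delta N/4\le\mathcal B_j/8+\delta T/2$, which is enough.

In a stabilized stage, Lemma \ref{lem:Phi} and the quadratic lower bounds on $\mathcal P_j,\mathcal Q_j$ give $F\le\frac14\mathcal B_j-\mathcal R_t-\Pi$, where
\[
\Pi=\frac{\gamma\,\pi(\ba)^2}{16\kappa_\X^2}+\frac{\beta\,\pi(\bb)^2}{16\kappa_\Y^2}\ge\frac{\sqrt{\gamma\beta}}{8\kk}\,\pi(\ba)\pi(\bb).
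\]
If $n_2\ge T$, then Lemma \ref{lem:det} and \eqref{eq:pivot} imply $\sigma_T(A)\pi(\ba)\pi(\bb)\ge n_2T\delta/256$. By \eqref{eq:Tstab}, $\Pi\ge2n_2\delta$. Thus $\Pi\ge2\delta(n_2-T)$ in all cases. Together with \eqref{eq:m}, this gives $\mathcal R_t+\delta N/4\le\frac14\mathcal B_j+\frac52\delta T$. Finally, $\frac52\delta T\le2^{1-j}\Delta$.
\end{proof}

\begin{thm}\label{thm:conv}
Let $\Delta>0$ be arbitrary, and let \eqref{eq:Tstab} hold in the stabilized stages. Then every stage of Algorithm \ref{algo} terminates, and stage $j$ has at most $48(1+\mathcal H_0/\Delta)T_j$ charged blocks. For all $j\le J$ and $\hz\in\Z$,
\begin{equation}\label{eq:conv}
\mathcal G(z_j,\hz)\le\mathcal E_j(\hz)\le3^{-j}\mathcal G(z_0,\hz)+2^{2-j}\big(\mathcal D(\hz)+\Delta\big).
\end{equation}
In particular, if $\Delta\ge\mathcal H_0$, then
\begin{equation}\label{eq:goal}
\frac{\mu_f}2\nm{x_J-x^*}^2+\frac{\mu_g}2\nm{y_J-y^*}^2\le\mathcal L(x_J,y^*)-\mathcal L(x^*,y_J)\le\epsilon.
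\end{equation}
\end{thm}
\begin{proof}
The estimate \eqref{eq:conv} holds for $j=0$. Assume it for $j$. By Lemma \ref{lem:stage} and \eqref{eq:partial}, throughout stage $j$,
\begin{equation}\label{eq:count}
\frac\delta4N\le\mathcal E_j(z^*)+2^{1-j}\big(\mathcal D(z^*)+\Delta\big)\le6\cdot2^{-j}(\mathcal H_0+\Delta).
\end{equation}
This bounds the charged blocks. There are at most $\operatorname{rank}A$ rejected blocks, so the stage terminates. At its end, Lemma \ref{lem:stage} and \eqref{eq:outer} give $3\mathcal E_{j+1}\le\mathcal E_j+2^{1-j}(\mathcal D+\Delta)$, which proves \eqref{eq:conv} for $j+1$. The right inequality in \eqref{eq:goal} follows from the choice of $J$, and the left one from strong convexity.
\end{proof}
Since \eqref{eq:conv} holds for every $\hz$, it also bounds the full primal-dual gap when the domains are bounded.

\subsection{Convergence rate and oracle complexity}
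A block uses at most six products. To count gradients, note that the three grids are nested. If $K_{f,j}\le T_j$, every block lies in one cell of the grid of $f$. Then $\bar x^k$ depends only on the accepted path, and the stage evaluates $\nabla f_1$ at most $K_{f,j}$ times. Otherwise each block evaluates it at most $K_{f,j}/T_j$ times. So if $\Delta\ge\mathcal H_0$ and stage $j$ has $r_j$ uncharged blocks, it costs
\begin{equation}\label{eq:cost}
\OO(T_j+r_j)\text{ products and }\OO\big(K_{f,j}(1+r_j/T_j)\big)\text{ evaluations of }\nabla f_1,
\end{equation}
and similarly for $\nabla g_1$. By Lemma \ref{lem:sum}, $K_f:=\sum_{j<J}K_{f,j}=\OO(N_f)$ and $K_g:=\sum_{j<J}K_{g,j}=\OO(N_g)$.

\begin{thm}\label{thm:plain}
Let $\Delta\ge\mathcal H_0$, $r\ge1$ and $\eta\ge\Gamma_r(A)$. Use plain stages, with the least $T_j\in\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:Tplain}
T_j\ge\max\Big\{\frac{512\,\eta}{\sqrt{\gamma_j\beta_j}},\ \frac{rK_{f,j}}{K_f},\ \frac{rK_{g,j}}{K_g}\Big\}.
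\end{equation}
Then Algorithm \ref{algo} achieves \eqref{eq:goal} with $\OO(N_f)$ evaluations of $\nabla f_1$, $\OO(N_g)$ evaluations of $\nabla g_1$, and
\[
\OO(r+J+\eta S_\epsilon)\quad\text{products}.
\]
\end{thm}
\begin{proof}
By \eqref{eq:pivot}, each pivot satisfies $\gamma\nm a^2\le\delta$ and $\beta\nm b^2\le\delta$, and hence $|\dual{Ra,b}|>\eta\nm a\nm b$. The model is kept between stages, so Lemma \ref{lem:det} gives $\sum_jr_j<r$. Sum \eqref{eq:cost} over $j$. Lemma \ref{lem:sum} gives $\sum_jT_j=\OO(r+J+\eta S_\epsilon)$, and \eqref{eq:Tplain} gives $\sum_jr_jK_{f,j}/T_j\le K_f$, with the same bound for $g$.
\end{proof}

\begin{rem}
For $r=1$ no block is rejected, $M$ stays zero, and the test can be skipped. Then \eqref{eq:step} splits into Bregman proximal steps for $f_2$ and $g_2$. Their number is $\OO(N_f+N_g+\nm AS_\epsilon)$ for $\eta=\nm A$. This recovers \eqref{eq:luo} with the three oracles separated.
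\end{rem}

\begin{thm}\label{thm:stab}
Let $\Delta\ge\mathcal H_0$, and use stabilized stages satisfying \eqref{eq:Tstab}. Then Algorithm \ref{algo} achieves \eqref{eq:goal} with $\OO(N_f)$ evaluations of $\nabla f_1$, $\OO(N_g)$ evaluations of $\nabla g_1$, and $\OO(\sum_{j<J}T_j)$ products. Suppose in particular that
\begin{equation}\label{eq:decay}
\sigma_r(A)\le\Sigma\,r^{-\nu}\quad(r\ge1),\qquad\nu\ge0,\qquad\vartheta:=1/(1+\nu).
\end{equation}
Then $\OO\big(J+\vartheta^{-1}(\kk\Sigma\,\mathcal K_\epsilon)^\vartheta\ln(e+\theta_*/\theta)\big)$ products suffice. The logarithm equals one if $\mu_f\mu_g=0$.
\end{thm}
\begin{proof}
All blocks are charged, so \eqref{eq:cost} applies with $r_j=0$. Under \eqref{eq:decay}, condition \eqref{eq:Tstab} can be met with $T_j\le2\max\{1,(2^{12}\kk\Sigma/\sqrt{\gamma_j\beta_j})^\vartheta\}$. Now use Lemma \ref{lem:sum}.
\end{proof}

If $\Delta<\mathcal H_0$, Theorem \ref{thm:conv} shows that both theorems remain true with the error and the counts multiplied by $\OO(\mathcal H_0/\Delta)$.

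\section{Beyond a Fixed Linear Rate}\label{sec:local}
Stabilized stages reset the model, so for $\mu_f\mu_g>0$ the bound in Theorem \ref{thm:stab} is proportional to $|\ln\epsilon|$. Near the solution we can keep the model and still work with $\sigma_r(A)$.
\begin{assum}\label{as:2}
We have $\mu_f\mu_g>0$, and there is $\rho>0$ with the following property. The linear space parallel to $X$ has a Euclidean norm $|\cdot|\ge\nm\cdot$ such that $D_\phi(x,v)\ge\frac14|x-v|^2$ for all $x,v\in X$ with $\nm{x-x^*},\nm{v-x^*}\le\rho$. The same holds for $\psi$ on $Y$ near $y^*$.
\end{assum}
The method needs $\rho$ but not these norms. For Euclidean distances $\rho$ is arbitrary, and for the entropy in dimension $d$ we can take $\rho=1/d$; see Section \ref{sec:ex}. Let $J_0$ be the least nonnegative integer with $2^{J_0}\rho^2\min\{\mu_f,\mu_g\}\ge300\Delta$.

\begin{thm}\label{thm:local}
Let Assumption \ref{as:2} hold, and let $\Delta\ge\mathcal H_0$, $r\ge1$ and $\eta\ge\sigma_r(A)$. Use stabilized stages for $j<J_0$, and plain stages chosen by \eqref{eq:Tplain} afterwards. Then Algorithm \ref{algo} achieves \eqref{eq:goal} with $\OO(N_f)$ and $\OO(N_g)$ gradient evaluations, and the plain stages use $\OO(r+J+\eta S_\epsilon)$ products. Under \eqref{eq:decay}, the total number of products can be made
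\[
\OO\Big(J+J_0\Big(\frac{\kk\Sigma}{\sqrt{\mu_f\mu_g}}\Big)^\vartheta+(\Sigma S_\epsilon)^\vartheta\Big).
\]
\end{thm}
\begin{proof}
Consider a block in a stage $j\ge J_0$. By \eqref{eq:m}, $m\ge-\delta T/4$. Hence \eqref{eq:F}, \eqref{eq:partial} and the second inequality in \eqref{eq:count} give $F(z^*)-m\le12\cdot2^{-j}\Delta$. Also $\delta\le2^{-j-1}\Delta$. By \eqref{eq:growth}, every $z\in\Omega$ satisfies
\[
\nm{x-x^*}\le\nm{x-x^c}+\nm{x^c-x^*}\le(\sqrt8+\sqrt{192})\sqrt{2^{-j}\Delta/\gamma}\le\rho,
\]
and likewise $\nm{y-y^*}\le\rho$. So Assumption \ref{as:2} applies in \eqref{eq:pivot}. It gives $\gamma|a|^2\le2\delta$ and $\beta|b|^2\le2\delta$, and therefore $|\dual{Ra,b}|>\eta|a||b|$.

Suppose that the plain stages produce $r$ pivots. Rescale them so that $|a_i|=|b_i|=1$. Then $\pi(\ba)^2\le r$ and $\pi(\bb)^2\le r$, and Lemma \ref{lem:det} yields $\eta<\sigma_r(A)$, a contradiction. The counts now follow as in Theorems \ref{thm:plain} and \ref{thm:stab}. For the last claim take $r=\max\{1,\lceil(\Sigma S_\epsilon)^\vartheta\rceil\}$ and $\eta=\Sigma r^{-\nu}$.
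\end{proof}

\section{Lower Complexity Bound}\label{sec:lower}
We now fix the spaces and assume only $\nm A\le\Lambda$. Let $h_n(\X)$ be the maximum of $s_n(PV)$ over contractions $V:\ell_2^n\to\X$ and $P:\X\to\ell_2^n$. This is the $n$-th Hilbert number of the identity, and it is nonincreasing in $n$. Put
\[
h_n=\min\{h_n(\X),h_n(\Y)\},\qquad\mathfrak n(t)=\min\{n\ge1:\ t\,h_n\le n\},\qquad\mathcal N=\Lambda S_\epsilon.
\]
Then $\mathfrak n(t)\le\lceil t\rceil$ and $\mathfrak n(st)\le\lceil s\rceil\mathfrak n(t)$. We show that $\mathfrak n(\mathcal N)$ takes the place of the coupling term $\mathcal N$.

\begin{coro}\label{cor:upper}
If $\nm A\le\Lambda$ and $\Delta\ge\mathcal H_0$, then $\OO\big(J(\kk+\ln(e+\mathcal N))\,\mathfrak n(\mathcal N)\big)$ products suffice for \eqref{eq:goal}. Under Assumption \ref{as:2}, the factor $J$ can be replaced by $1+J_0$ at an additive cost $\OO(J)$.
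\end{coro}
\begin{proof}
Let $n=\mathfrak n(\mathcal N)$ and $r\ge n\ln(e+\mathcal N)$. For contractions $U,V$, the maps $U^*A/\Lambda$ and $V^*A^*/\Lambda$ are contractions on $\X$ and $\Y$. Hence $s_n(U^*AV)\le\Lambda h_n\le\Lambda n/\mathcal N$. If $\mathcal N>n$, it follows that $\sigma_r(A)\le\Lambda(n/\mathcal N)^{1-n/r}\le e\Lambda n/\mathcal N$. The last bound is trivial if $\mathcal N\le n$. Thus $\sigma_r(A)S_\epsilon\le en$. Since $(\gamma_j\beta_j)^{-1/2}\le8S_\epsilon$, condition \eqref{eq:Tstab} can be met with $T_j=\OO((\kk+\ln(e+\mathcal N))n)$. Apply Theorems \ref{thm:stab} and \ref{thm:local}.
\end{proof}

\begin{lem}\label{lem:pos}
If $h_{2n}(\X)>0$, there are $V:\ell_2^n\to\X$ and $P:\X\to\ell_2^n$ such that
\[
PV=I,\qquad\nm V\le1,\qquad\nm P\le\sqrt2/h_{2n}(\X),\qquad\E\nm{P^*\mathsf g}_*\le\kappa_\X\sqrt{2n},
\]
where $\mathsf g$ is a standard Gaussian vector.
\end{lem}
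\begin{proof}
The proof is given in Appendix \ref{app:pos}.
\end{proof}

We use two standard facts \cite[Sections 8.6 and 8.7]{Ver}. Let $G$ be a standard Gaussian matrix. Chevet's inequality states that, for maps $P,Q$ from $\X,\Y$ to Euclidean spaces,
\[
\E\nm{Q^*GP}\le C\big(\nm P\,\E\nm{Q^*\mathsf g}_*+\nm Q\,\E\nm{P^*\mathsf g}_*\big).
\]
Talagrand's comparison theorem implies that $\E\nm{Q^*BP}\le Cs\,\E\nm{Q^*GP}$ for any random matrix $B$ with $\E\exp\tr(W^\top B)\le\exp(s^2\nm W_F^2)$ for all $W$.

\begin{thm}\label{thm:lower}
Fix $\X,\Y,\Lambda,\mu_f,\mu_g,\gamma_0,\beta_0,\Delta$ and $\epsilon\le\Delta/32$. Suppose that a deterministic method uses at most $N$ products and returns $z$ with $\mathcal G(z,z^*)\le\epsilon$, for every problem satisfying Assumption \ref{as:1} with $f_1=g_1=0$, $\nm A\le\Lambda$ and $\mathcal H_0\le\Delta$. Then
\[
N+1\ge\frac{c\,\mathfrak n(\mathcal N)}{\max\{\kappa_\X,\kappa_\Y\}}.
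\]
\end{thm}
\begin{proof}
We use a chain of the kind in \cite{OX,ZHZ}, with directions drawn at random by a resisting oracle as in \cite{KS}. Put $n=2(N+1)$ and $\kappa=\max\{\kappa_\X,\kappa_\Y\}$. If $h_{4n}=0$, then $\mathfrak n(\mathcal N)\le4n$ and we are done. Otherwise, Lemma \ref{lem:pos} in dimension $2n$ gives maps $V,P$ for $\X$ and $U,Q$ for $\Y$. Set
\begin{gather*}
\gamma=\max\{\mu_f,32\theta\gamma_0\},\qquad\beta=\max\{\mu_g,32\theta\beta_0\},\qquad\bar\theta=\max\{\theta_*,32\theta\}\le1,\\
E=\bar\theta\Delta/2,\qquad L=\ln\frac E{4\epsilon}\ge c\ln(e+\theta_*/\theta),\qquad q=e^{-L/n}.
\end{gather*}
Let $\chi_1,\dots,\chi_n$ be positive and proportional to $q^i$, with $\frac12\sum_i\chi_i^2=E$. For $1\le i<n$ put
\[
\tau_i=\frac1{\chi_i\chi_{i+1}}\sum_{l>i}\chi_l^2\le\frac q{1-q^2}\le\frac n{2L}.
\]

\emph{The instance.} Let $X$ and $Y$ be the ranges of $V$ and $U$, and let $z_0=0$. Take $\phi=\frac12|P\cdot|^2$ and $\psi=\frac12|Q\cdot|^2$, which are $1$-strongly convex on these subspaces. Use the coordinates $\mathsf x=\sqrt\gamma Px$ and $\mathsf y=\sqrt\beta Qy$ in two copies of $\R^{2n}$. Let $u_1,u_3,\dots$ be orthonormal in the first copy and $u_2,u_4,\dots$ in the second. Write $\zeta_i$ for the coordinate of $\mathsf x$ or $\mathsf y$ along $u_i$. On $X\times Y$, let
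\[
\mathcal L=\tfrac12|\mathsf x|^2-(\chi_1+\tau_1\chi_2)\zeta_1+\dual{B\mathsf x,\mathsf y}-\tfrac12|\mathsf y|^2,\qquad
\dual{B\mathsf x,\mathsf y}=\sum_{i<n}(-1)^{i+1}\tau_i\zeta_i\zeta_{i+1}.
\]
Thus $A=\sqrt{\gamma\beta}\,Q^*BP$, and Assumption \ref{as:1} holds. The vector $u_1$ is fixed, so $f$ and $g$ are known in advance.

By construction, $\chi_i+\tau_i\chi_{i+1}-\tau_{i-1}\chi_{i-1}=0$ for $2\le i\le n$, where the middle term is absent for $i=n$. Hence the saddle point is $\sum_i\chi_iu_i$, and $\mathcal G(z,z^*)$ is half the squared distance to it in these coordinates. Also $\mathcal H_0\le E(1+1/\bar\theta)\le\Delta$.

\emph{The oracle.} Map queries to the two copies of $\R^{2n}$ by $P$ and $Q$, and regard the output as query $N+1$. Draw $u_{k+1}$ after query $k$, uniformly among the unit vectors of its copy that are orthogonal to all earlier $u_i$ and all queries so far. After the output, draw the remaining vectors by the same rule. The answer to query $k$ involves only $u_1,\dots,u_{k+1}$, so all answers agree with the final $A$. The output is orthogonal to $u_i$ for $i>n/2$. Therefore, for every outcome,
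\[
\mathcal G(z,z^*)\ge\tfrac12\sum_{i>n/2}\chi_i^2\ge\tfrac12q^nE=2\epsilon.
\]
By the hypothesis on the method, every outcome has $\nm A>\Lambda$.

\emph{The norm.} Given the past, $u_{i+1}$ is uniform on the sphere of a subspace of dimension at least $n$. So $\E\exp\dual{u_{i+1},h}\le\exp(|h|^2/(2n))$ conditionally. For a fixed matrix $W$, we have $\tr(W^\top B)=\sum_i\pm\tau_i\dual{u_{i+1},W_iu_i}$, where $W_i=W$ for odd $i$ and $W_i=W^\top$ for even $i$. Orthonormality gives $\sum_i|W_iu_i|^2\le2\nm W_F^2$. The exponential supermartingale then yields
\[
\E\exp\tr(W^\top B)\le\exp\Big(\frac n{4L^2}\nm W_F^2\Big).
\]
The two facts above and Lemma \ref{lem:pos} imply
\[
\Lambda<\E\nm A\le C\sqrt{\gamma\beta}\,\frac{\sqrt n}L\cdot\frac{\kappa\sqrt n}{h_{4n}}\le\frac{C\kappa n}{S_\epsilon h_{4n}}.
\]
Thus $\mathfrak n(\mathcal N/(C\kappa))\le4n$, and the claim follows from $\mathfrak n(st)\le\lceil s\rceil\mathfrak n(t)$.
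\end{proof}

The theorem concerns the class defined by the two norms, as does \eqref{eq:luo}. The prox-functions are part of the instance, and no lower bound for a prescribed prox-function is claimed. If $\mu_f\mu_g>0$, the instances satisfy Assumption \ref{as:2} for every $\rho$.

\section{Examples}\label{sec:ex}
\subsection{Vector and Schatten norms}
Let $1\le p\le2$ and $p'=p/(p-1)$, and let $S_p^d$ be the space of $d\times d$ matrices with the Schatten $p$-norm. Define $\de=d^{2/p'}$ for $\ell_p^d$ and $\de=d^{1+2/p'}$ for $S_p^d$. In both cases put $\lambda=\min\{p',\ln(ed)\}$.
\begin{lem}\label{lem:ex}
Let $\X$ be $\ell_p^d$ or $S_p^d$. Then $\kappa_\X\le C\lambda$, and $\sigma_r(A)\le C\nm A\sqrt{\de/r}$ for every $\Y$ and $A$. Moreover, $h_n(\X)\ge c\min\{\lambda^{-1/2},\sqrt{\de/n}\}$ for $n\le\frac14\dim\X$.
\end{lem}
\begin{proof}
The proof is given in Appendix \ref{app:ex}.
\end{proof}

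\begin{coro}\label{cor:ex}
Let both $\X$ and $\Y$ be of this kind. Let $\de$ and $\dim$ denote the smaller of the two respective values, and $\lambda$ the larger. Suppose that $\nm A\le\Lambda$ and $\Delta\ge\mathcal H_0$, and put $\mathcal N=\Lambda S_\epsilon$.
\begin{itemize}
\item[(i)] If $\mu_f\mu_g=0$, then $\OO\big(J+\lambda^{4/3}(\de\mathcal N^2)^{1/3}\big)$ products suffice for \eqref{eq:goal}. If $\mu_f\mu_g>0$, the second term gains a factor $J^{1/3}$.
\item[(ii)] Under Assumption \ref{as:2}, the number of products can be made
\[
\OO\Big(J+J_0\lambda^{4/3}\Big(\frac{\de\Lambda^2}{\mu_f\mu_g}\Big)^{1/3}+(\de\mathcal N^2)^{1/3}\Big).
\]
\item[(iii)] In the setting of Theorem \ref{thm:lower}, $N+1\ge c\lambda^{-3/2}\min\{\mathcal N,(\de\mathcal N^2)^{1/3},\dim\}$.
\end{itemize}
In (i) and (ii) the gradient counts are $\OO(N_f)$ and $\OO(N_g)$.
\end{coro}
\begin{proof}
Since $\sigma_r(A)=\sigma_r(A^*)$, Lemma \ref{lem:ex} gives \eqref{eq:decay} with $\Sigma=C\Lambda\sqrt{\de}$ and $\nu=1/2$. Apply Theorems \ref{thm:stab} and \ref{thm:local}. The same lemma gives $\mathfrak n(\mathcal N)\ge c\lambda^{-1/2}\min\{\mathcal N,(\de\mathcal N^2)^{1/3},\dim\}$, so (iii) follows from Theorem \ref{thm:lower}.
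\end{proof}
Theorem \ref{thm:plain} gives the bound $\OO(J+\mathcal N)$, and $\dim$ products reveal $A$. So for fixed exponents $p>1$ and $\mu_f\mu_g=0$, the minimum in (iii) is the exact order of the complexity, apart from the additive $J$. The coupling term of \eqref{eq:luo} is then optimal only while it is $\OO(\de)$.

\subsection{The entropy}
On the simplex in $\ell_1^d$ we have $\de=1$. To be smooth at the boundary, take
\[
\phi(x)=2\sum_i(x_i+1/d)\ln(x_i+1/d).
\]
By the Cauchy--Schwarz inequality this function is $1$-strongly convex, and $D_\phi(\cdot,x_0)=\OO(\ln(ed))$ for uniform $x_0$. A function that is $\mu$-convex relative to the usual entropy is $\mu/2$-convex relative to $\phi$.

The local condition in Assumption \ref{as:2} holds with $\rho=1/d$ and $|h|^2=3\sum_ih_i^2/(x_i^*+2/d)$. Indeed, $|h|\ge\nm h_1$, and the Hessian form of $\phi$ is at least $\frac23|h|^2$ whenever $\nm{x-x^*}_1\le1/d$. Corollary \ref{cor:ex} now gives the last row of Table \ref{tab}.

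Consider the problem of minimizing $\frac12|Ax-b|^2$ over the simplex, which is used as a test in \cite{Luo}. Let $b$ and the columns of $A$ have length at most one. Take $\mu_g=\beta_0=1$, $\gamma_0=1/\ln(ed)$, $y_0=0$ and $\Delta=C$, and apply \eqref{eq:conv} at $\hz=(x^*,Ax_J-b)$. Theorem \ref{thm:stab} gives objective error $\OO(\epsilon)$ after $\OO(\epsilon^{-1/3}\ln(ed))$ products. The coupling term of \eqref{eq:luo} is $\sqrt{\ln(ed)/\epsilon}$ here. In contrast to \cite{Ouy}, no bound on the spectral norm is used.

\begin{rem}
The factor $\kk$ in \eqref{eq:Tstab} cannot be replaced by an absolute constant. Otherwise, taking $\gamma_0=\beta_0=1/\ln(ed)$ in \eqref{eq:conv}, we could find a $1/12$-equilibrium of any $d\times d$ game with entries in $[-1,1]$ using $\OO(\ln^{2/3}(ed))$ products. Tsuchiya \cite[Corollary 3]{Tsu} proved that deterministic methods need $\Omega(\ln d)$.
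\end{rem}

\section{Conclusion}\label{sec:con}
The operator norm in the complexity bound of \cite{Luo} can be replaced by determinant numbers of the operator, in every convexity regime and without increasing the order of either gradient count. For the entropy this raises the coupling term to the power $2/3$. In general spaces our upper and lower bounds still differ by martingale constants and logarithms. Closing this gap and finding efficiently computable potentials remain open.

\appendix
\section{Proof of Lemma \ref{lem:pos}}\label{app:pos}
We first show that, for $\eta_i\in\X^*$ and independent standard Gaussians $\mathsf g_i$,
\begin{equation}\label{eq:type}
\E\Big\lVert\sum_i\mathsf g_i\eta_i\Big\rVert_*^2\le\kappa_\X^2\sum_i\nm{\eta_i}_*^2.
\end{equation}
Let $S=\sum_i\varepsilon_i\eta_i$. Choose a random $Z\in\X$ with $\nm Z=\nm S_*$ and $\dual{S,Z}=\nm S_*^2$. As a function of the signs, $Z=x+\sum_i\varepsilon_ic_i$ with $\mathbf c$ predictable. Since $\sum_i\nm{c_i}^2\le\pi(\mathbf c)^2$,
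\[
\E\nm S_*^2=\sum_i\E\dual{\eta_i,c_i}\le\kappa_\X\Big(\sum_i\nm{\eta_i}_*^2\Big)^{1/2}\big(\E\nm S_*^2\big)^{1/2}.
\]
This is \eqref{eq:type} for signs. For Gaussians, condition on the $|\mathsf g_i|$.

The rest is an extremal ellipsoid argument in the manner of John and Lewis \cite{Lew}. Let the contractions $P_0,V_0$ attain $h=h_{2n}(\X)$. Let $\mathcal S$ be the compact convex set of symmetric positive semidefinite $Z:\X^*\to\X$ with $\dual{\eta,Z\eta}\le\nm\eta_*^2$ for all $\eta$. Choose $Z_0\in\mathcal S$ maximizing $\det(P_0ZP_0^*)$. Since $V_0V_0^*\in\mathcal S$, the matrix $B=P_0Z_0P_0^*$ is positive definite. Put $P_1=B^{-1/2}P_0$ and $V_1=Z_0P_1^*$. Then $P_1V_1=I$, and the Cauchy--Schwarz inequality for the form $Z_0$ gives $\nm{V_1}\le1$. Optimality of $Z_0$ yields
\begin{equation}\label{eq:john}
\tr(P_1ZP_1^*)\le2n\qquad\forall\,Z\in\mathcal S.
\end{equation}

Let $\mathcal C$ be the convex hull of the forms $2n\,\eta\otimes\eta$ with $\nm\eta_*\le1$. Some element of $\mathcal C$ dominates $P_1^*P_1$. Otherwise we could separate $P_1^*P_1$ from the closed convex set of forms dominated by an element of $\mathcal C$. That would give $Z\succeq0$ with $\tr(P_1ZP_1^*)>2n\max_{\nm\eta_*\le1}\dual{\eta,Z\eta}$, contrary to \eqref{eq:john}. So the covariance of $P_1^*\mathsf g$ is dominated by that of a sum $\sum_i\mathsf g_i\eta_i$ with $\sum_i\nm{\eta_i}_*^2\le2n$. Jensen's inequality and \eqref{eq:type} give $\E\nm{P_1^*\mathsf g}_*\le\kappa_\X\sqrt{2n}$.

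Taking $Z=V_0V_0^*$ in \eqref{eq:john} gives $\tr B^{-1}\le2n/h^2$. Hence $B^{-1}$ has $n$ eigenvalues at most $2/h^2$. Let $O:\ell_2^n\to\ell_2^{2n}$ be an isometry onto the span of their eigenvectors. Then $P=O^\top P_1$ and $V=V_1O$ have the required properties.\qed

\section{Proof of Lemma \ref{lem:ex}}\label{app:ex}
\emph{The martingale constant.} We use two known facts about $S_p^d$ and its subspace $\ell_p^d$.
\begin{itemize}
\item[(a)] For $1\le p\le2$ these spaces have cotype $2$ with an absolute constant \cite{TJ}. Consequently, the $2$-summing norm of the map from $\ell_2^r$ that sends the $i$-th basis vector to $a_i$ is at most $C(\E\nm{\sum_i\varepsilon_ia_i}^2)^{1/2}$ \cite[Chapter 12]{DJT}. By Pietsch factorization \cite[Chapter 2]{DJT}, this norm bounds $\pi(\ba)$.
\item[(b)] For $1<p\le2$, changing the signs of the differences of a martingale increases its $L_2$ norm by a factor of at most $Cp'$. This is proved in $L_p$ in \cite{Ran}, and the exponent is changed by \cite[Theorem 4.2.3]{HNVW}.
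\end{itemize}
With independent signs $\varepsilon_i'$, they give
\[
\E\,\pi(\mathbf c)^2\le C\,\E\Big\lVert\sum_i\varepsilon_i'\varepsilon_ic_i\Big\rVert^2\le C(p')^2\,\E\Big\lVert\sum_i\varepsilon_ic_i\Big\rVert^2\le4C(p')^2\,\E\Big\lVert x+\sum_i\varepsilon_ic_i\Big\rVert^2.
\]
If $p'>\max\{2,\ln(ed)\}$, pass to the exponent whose conjugate equals this maximum. The norm changes by a factor of at most $e$. Hence $\kappa_\X\le C\lambda$.

\emph{The determinant numbers.} It suffices to bound $|\det(PV)|^{1/r}$ for contractions $V:\ell_2^r\to\X$ and $P:\X\to\ell_2^r$. For $\X=\ell_1^d$, the little Grothendieck theorem \cite{DJT} gives $\nm{PV}_F\le C$, so $|\det(PV)|^{1/r}\le C/\sqrt r$. The norms of $\ell_p^d$ and $\ell_1^d$ differ by a factor of at most $d^{1/p'}$, which settles the vector case.

For $S_p^d$, compose $P$ with an orthogonal matrix so that $PV$ is positive semidefinite. Then
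\[
|\det(PV)|^{1/r}\le\tfrac1r\tr(PV)=\tfrac1r\E\dual{P^*\mathsf g,V\mathsf g}\le\big(\E\nm{P^*\mathsf g}_*^2/r\big)^{1/2}.
\]
For unit vectors $u,v$, the Gaussian variable $u^\top(P^*\mathsf g)v$ has variance at most one. A union bound over two $\frac14$-nets of size at most $9^d$ shows that the spectral norm of $P^*\mathsf g$ has second moment at most $Cd$. Thus $\E\nm{P^*\mathsf g}_*^2\le Cd^{1+2/p'}$.

\emph{The Hilbert numbers.} Let $k=\dim\X$ and identify $\X$ with $\R^k$, so that $|x|\le\nm x\le d^{1/p-1/2}|x|$. Let $G$ be an $n\times k$ standard Gaussian matrix with $n\le k/4$. A standard Gaussian vector satisfies $\E\nm{\mathsf g}_*\le C\sqrt{\lambda\de}$. By Chevet's and Markov's inequalities, with probability at least $0.9$,
\[
\nm G_{\X\to\ell_2^n}\le C(\sqrt n+\sqrt{\lambda\de}).
\]
The bound $\mathbb P(s_n(G)<\sqrt k-\sqrt n-t)\le e^{-t^2/2}$ from \cite{DS} shows that $s_n(G)\ge\sqrt k/4$ with probability at least $1-e^{-k/32}>0.1$. Fix $G$ with both properties. Then $V=G^\top(GG^\top)^{-1}$ satisfies $GV=I$ and $\nm V\le4d^{1/p-1/2}/\sqrt k=4/\sqrt{\de}$. Finally, $h_n(\X)\ge1/(\nm G\nm V)$.\qed

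\end{document}
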